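# What Pre-Trained Kernel Regressors Are Worth: Optimal Pre-Training and Minimax Rates for Their Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner fits a focal task by combining kernel regressors that were pre-trained separately on $N$ datasets of $m$ samples each. We determine, up to absolute constants, the smallest worst-case excess risk when both the pre-training algorithms and the rule for aggregating and fine-tuning are optimized. The formula covers all sample sizes, all numbers of released models and all noise levels. Without noise, $N$ pre-trained models are worth $N+m\log N$ samples, although they were trained on $Nm$. The logarithm is attained by a one-pass algorithm that extrapolates stochastic gradient descent in a complex step size. With noise, two intermediate regimes appear, and in one of them reducing the noise helps only logarithmically. A single explicit ratio decides whether aggregation can match joint training.

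## 1 Introduction

In transfer learning with a frozen feature map $\phi:\mathbb R^d\to\mathbb R^p$, each model is a kernel regressor $f_\theta(x)=\phi(x)^\top\theta$. A planner holds a focal dataset $\mathcal D_0$ and wants to benefit from regressors pre-trained on source datasets $\mathcal D_1,\dots,\mathcal D_N$. Yang, Kratsios, Krach, Grasselli and Lucchi (2023) treat the design of this procedure as a meta-optimization problem. They fix ridge regression as the pre-training algorithm and find the fine-tuning path that minimizes a regret functional. Their solution uses the second-moment matrix of every source, in addition to the pre-trained models. This leaves a basic question open:

*If pre-training and aggregation are both designed optimally, how much of the source data's statistical value can be passed on through the models?*

We study the setting most favourable to transfer, in which all samples are i.i.d. from the focal distribution. Any loss is then caused by exchanging models instead of data.

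Write $u=\phi(x)$. Let $\mathcal P_p(\sigma)$ be the set of laws of $(u,y)\in\mathbb R^p\times\mathbb R$ such that $|u|\le1$ and $\theta\mapsto\mathbb E(u^\top\theta-y)^2$ has a global minimizer $\theta^\star$ with

$$|\theta^\star|\le1,\qquad \mathbb E(u^\top\theta^\star-y)^2\le\sigma^2 .$$

With $\Sigma=\mathbb E uu^\top$, the excess risk is $\mathcal E(\theta)=(\theta-\theta^\star)^\top\Sigma(\theta-\theta^\star)$.

The focal dataset has $n_0\ge0$ samples. Source $i$ has $m$ samples, with features $U_i\in\mathbb R^{m\times p}$ and labels $Y_i\in\mathbb R^m$. Given a budget $1\le q\le m$, a *procedure* has two stages.

1. **Pre-training.** Source $i$ releases $q$ kernel regressors, the columns of $U_i^\top A_i$. Here $A_i\in\mathbb R^{m\times q}$ is any measurable function of the Gram matrix $U_iU_i^\top$ and of $Y_i$.
2. **Aggregation and fine-tuning.** The planner outputs any measurable function $\hat\theta$ of $\mathcal D_0$, the released regressors, and all the Gram matrices and labels.

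Shared randomness is allowed. The first stage includes ridge regression, spectral methods, and gradient methods started at zero. We seek

$$\mathfrak M=\sup_{p}\ \inf_{\text{procedures}}\ \sup_{P\in\mathcal P_p(\sigma)}\mathbb E\,\mathcal E(\hat\theta).$$

The case $q=1$ is model merging. The case $q=m$ is joint training on the pooled data.

### 1.1 Contributions

Theorem 1 determines $\mathfrak M$ up to absolute constants for all $(N,m,q,n_0,\sigma)$. For $q=1$ and $n_0=\sigma=0$, it reads

$$\mathfrak M\asymp\frac1{N+m\log(e+N)}. \tag{1}$$

Joint training has risk of order $1/(Nm)$, and averaging ridge regressors cannot beat order $1/m$.

The upper bound uses a new pre-training algorithm. For every distribution in the class, it brings the squared bias down to order $1/(mL)$, at the price of a factor $e^{O(L)}$ in variance (Theorem 2). Averaging over the sources then pays for the variance.

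The lower bounds hold for all procedures. The lower bound in (1) holds even if an oracle that knows $P$ chooses arbitrary real mixture weights (Theorem 4). Corollary 1 gives a necessary and sufficient condition for aggregation to match joint training.

### Outline of Paper

Section 2 describes the algorithms. Section 3 states and discusses the guarantees. All proofs are in Appendix A.

### 1.2 Related Work

Averages of kernel regressors were analysed by Zhang, Duchi and Wainwright (2015), Lin, Guo and Zhou (2017), and Dobriban and Sheng (2020). At a fixed noise level and without a capacity assumption, Lin and Cevher (2020) obtain the pooled rate, up to a logarithm, when $N\le(Nm)^\beta$ with $\beta<1/2$. Restrictions on $N$ can be relaxed with unlabelled data (Chang, Lin and Zhou, 2017) or further communication (Lin, Wang and Zhou, 2020). Shabanzadeh, Wu and Mondelli (2026) show that one pre-trained estimator can replace its source data in a model with power-law spectra. The pooled rate used here is the optimistic rate of Srebro, Sridharan and Tewari (2010).

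Shamir, Srebro and Zhang (2014) prove a lower bound for one particular averaging method. Arjevani and Shamir (2015) prove a one-round lower bound for arbitrary messages of bounded length, but their instances do not come from i.i.d. data. Novoselov et al. (2026) study federated optimization under interpolation in oracle models. None of these works determines $\mathfrak M$.

Several of our ideas have predecessors.

- Logarithmic gains from extrapolation are known for unseen species (Good and Toulmin, 1956; Orlitsky, Suresh and Wu, 2016). We take Chebyshev approximation and Poisson moment matching from that literature, especially Wu and Yang (2019). It corresponds to features drawn from an orthonormal set, whereas our matrices $uu^\top$ need not commute.
- Kong and Valiant (2018) use polynomials in $\Sigma$ to estimate the optimal regression risk. Dieuleveut, Durmus and Bach (2020) extrapolate in a real step size to reduce stationary bias.
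- Algorithm 2 is a non-interactive relative of one-step corrections (Huang and Huo, 2019).
- Our lower bounds use rotation invariance in the spirit of Warmuth and Vishwanathan (2005), and a decomposition into product measures modelled on Bauerschmidt and Bodineau (2019).

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|r|_\Sigma=|\Sigma^{1/2}r|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Put

$$\bar N=n_0+Nm,\qquad J=n_0+Nq,\qquad s=1+m\sigma^2,$$

$$\rho=\frac{Nm}{(m+J)\,s},\qquad \Lambda=\log(e+\rho),\qquad M=m\Lambda .$$

Thus $\bar N$ counts all samples, and $J$ counts the vectors available to the planner.

## 2 Algorithms

A stochastic gradient step of size $\eta$ on $(u,y)$ maps $\theta$ to $\theta+\eta(y-u^\top\theta)u$. For a list $S$ of $k$ samples, let $\mathrm{ASGD}(\theta_0,\eta,S)$ be the average of the iterates $\theta_0,\dots,\theta_{k-1}$ of one pass over $S$.

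Let $m\ge3$ and $m'=\lfloor m/3\rfloor$, and fix an integer $0\le L\le m'/2$. Put $b=(2L+1)/(m'-L)$, and let $T_{2L+1}$ be the Chebyshev polynomial of the first kind. Define $Q$ and $c_0,\dots,c_L$ by

$$Q(\lambda)=(1-\lambda)^{m'-L}\,\frac{(-1)^LT_{2L+1}(\sqrt{\lambda/b})}{(2L+1)\sqrt{\lambda/b}}=\sum_{j=0}^Lc_j\binom{m'}j\lambda^j(1-\lambda)^{m'-j}. \tag{2}$$

The fraction is a polynomial of degree $L$ in $\lambda$ with value $1$ at zero. Hence the expansion exists and $c_0=1$.

**Algorithm 1: Extrapolated Pre-Training.**

1. Take disjoint blocks $S_1,S_2,S_3$ of $m'$ local samples. Set $\vartheta_0=\dots=\vartheta_L=0$.
2. For each $(u,y)\in S_1$, compute $e_j=y\mathbf 1_{j=0}-u^\top\vartheta_j$ for $0\le j\le L$, and set $e_{-1}=0$. Then update $\vartheta_j\leftarrow\vartheta_j+(e_j-e_{j-1})u$ for all $j$.
3. Return $\mathrm{ASGD}\big(\sum_jc_j\vartheta_j,\,1,\,S_2\big)$.

The $\vartheta_j$ are the Taylor coefficients, in $z$, of the stochastic gradient iterate with step size $1-z$. Given the $c_j$, the algorithm uses $O(m(L+1)p)$ real operations. The block $S_3$ is reserved for the next algorithm.

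**Algorithm 2: Corrected Mixture** (for $N\ge3$).

1. A first group of $\lfloor N/3\rfloor$ sources release their outputs of Algorithm 1. Let $\bar\theta$ be the average.
2. A second group of $\lfloor N/3\rfloor$ sources compute their outputs $\hat\theta_i$, but release $\frac1{m'}\sum_{(u,y)\in S_3}(y-u^\top\hat\theta_i)u$. Let $\bar g$ be the average.
3. Each remaining source releases $q$ of its feature vectors. List these and the focal features as $u_0,\dots,u_{J'-1}$, where $J/3\le J'\le J$.
4. Starting from $\delta_0=0$, iterate $\delta_{t+1}=\delta_t+\eta(\bar g-u_tu_t^\top\delta_t)$. Return $\bar\theta+\frac1{J'}\sum_{t<J'}\delta_t$.

Every released vector has the form required in Section 1, and the output lies in the span of the planner's vectors.

## 3 Main Guarantees

### 3.1 Statistical Guarantees

**Theorem 1 (Minimax Risk of Transfer through Pre-Trained Models).** *For all $N,m\ge1$, $1\le q\le m$, $n_0\ge0$ and $\sigma\ge0$,*

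$$\mathfrak M\asymp\min\Big\{1,\ \frac{\sigma}{\sqrt{\bar N}}+\Phi\Big\},\qquad \Phi=\min\Big\{\frac1M,\ \frac1{\sqrt{JM}},\ \frac1J+\frac\sigma{\sqrt J}\Big\}.$$

Setting $q=m$ recovers the risk of joint training, $\mathfrak M_{\rm pool}\asymp\min\{1,\ 1/\bar N+\sigma/\sqrt{\bar N}\}$.

### 3.2 Discussion: When Aggregation Loses Nothing

**Corollary 1.** *We have*

$$\frac{\sqrt{1+\rho}}{\log(e+\rho)}\lesssim\frac{\mathfrak M}{\mathfrak M_{\rm pool}}\lesssim1+\rho .$$

*Hence aggregation can match the rate of joint training if and only if $\rho$ stays bounded.*

For $n_0=0$, this means that either $N\lesssim1+m\sigma^2$, or each source releases $q\gtrsim\min\{m,\sigma^{-2}\}$ models. Cleaner data therefore require more models per source.

For $q=1$, $n_0=0$, $m\ge3$ and $N\ge m\log m$, there are four regimes.

| Noise level | Order of $\mathfrak M$ |
|---|---|
| $\sigma\le N^{-1/2}$ | $1/N$ |
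| $N^{-1/2}\le\sigma\le(m\log m)^{-1/2}$ | $\sigma/\sqrt N$ |
| $(m\log m)^{-1/2}\le\sigma\le1$ | $\big[Nm\log(e+\min\{m,\sigma^{-2}\})\big]^{-1/2}$ |
| $1\le\sigma\le\sqrt{Nm}$ | $\sigma/\sqrt{Nm}$ |

In the first two, an optimally pre-trained model is worth only a constant number of raw samples. In the third, the noise level enters only through a logarithm.

For comparison with ridge regression, let $u$ be uniform on $2m$ orthonormal vectors, with $|\theta^\star|=1$ and no noise. A ridge regressor shrinks the observed coordinates and sets the others to zero. Each coordinate is unobserved with probability at least $1/2$. Every fixed convex mixture of ridge regressors therefore has squared bias at least $1/(8m)$, for every $N$.

### 3.3 Guarantees for Algorithms 1 and 2

**Theorem 2 (Bias Extrapolation).** *For every $P\in\mathcal P_p(\sigma)$, the error $r=\theta^\star-\hat\theta$ of Algorithm 1 satisfies*

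$$|\mathbb Er|\le1,\qquad|\mathbb Er|_\Sigma^2\lesssim\frac1{m(L+1)},\qquad \mathbb E|r|^2\lesssim144^Ls,\qquad\mathbb E|r|_\Sigma^2\lesssim\frac{144^Ls}m .$$

**Theorem 3 (Attainability).** *There is a procedure with $\mathbb E\,\mathcal E(\hat\theta)\lesssim\sigma/\sqrt{\bar N}+\Phi$ for all $p$ and all $P\in\mathcal P_p(\sigma)$. Its planner uses no Gram matrices, and at most $q$ labels from each source.*

### 3.4 Optimality

**Theorem 4 (Lower Bounds).**

1. *$\mathfrak M\gtrsim\min\{1,\sigma/\sqrt{\bar N}\}$.*
2. *$\mathfrak M\gtrsim1/(J+M)$. This remains true if $\hat\theta$ is replaced by the minimizer of $\mathcal E$ over the span of the released regressors and focal features.*
3. *If $J\ge M$ and $\sigma\ge J^{-1/2}$, then $\mathfrak M\gtrsim\min\{\sigma,M^{-1/2}\}/\sqrt J$.*

Parts 2 and 3 share one construction. Each sample carries a hidden score that a source can barely predict from its Gram matrix and labels. In part 2, the scores define a component of $\theta^\star$ that the released models miss. In part 3, they modulate a weak signal about an unknown direction.

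## 4 Conclusion

We have determined the minimax rate for transfer through pre-trained kernel regressors, optimizing over both stages of the procedure. The answer shows when released models can replace their data. It also shows that pre-training for aggregation is a different task from training one accurate model: at low noise, it can pay to accept a large variance in return for a smaller bias.

## 5 Limitations and Future Work

The algorithms assume a common distribution and a known bound $\sigma$. The lower bounds apply to any model of distribution shift that includes the case of no shift, but matching upper bounds under shift remain open.

The rates are worst-case over the feature map, and $p$ grows with the sample sizes in the lower bounds. Coordinate-dependent pre-training is not covered. Some such restriction is necessary, since one unrestricted real vector can encode a whole dataset. Finally, part 3 of Theorem 4 uses residuals that are uncorrelated with $u$ but not conditionally centred. We do not know whether that bound holds in the well-specified subclass.

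## Appendix A: Proofs and Technical Results

### A.1 Bias Extrapolation

Let $\varepsilon=y-u^\top\theta^\star$, so that $\mathbb E\varepsilon u=0$ and $\mathbb E\varepsilon^2\le\sigma^2$. A step of size $\eta\in\mathbb C$ maps an error $r\in\mathbb C^p$ to $r'=r-\eta(u^\top r+\varepsilon)u$. Expanding the square and using $|u|\le1$ gives

$$\mathbb Er'=(I-\eta\Sigma)r,\qquad \mathbb E|r'|^2\le|r|^2-(2\operatorname{Re}\eta-|\eta|^2)|r|_\Sigma^2+|\eta|^2\sigma^2. \tag{3}$$

For $0<\eta\le1$, let $\hat r$ be the error of ASGD on $k$ fresh samples, started with error $r_0$. Summing (3) and using convexity yields

$$\mathbb E\hat r=\frac1k\sum_{t<k}(I-\eta\Sigma)^tr_0,\qquad\mathbb E|\hat r|^2\le|r_0|^2+k\sigma^2,\qquad\mathbb E|\hat r|_\Sigma^2\le\frac{|r_0|^2}{\eta k}+\eta\sigma^2. \tag{4}$$

**Lemma 1.** *For $\lambda\in[0,1]$, we have $|Q(\lambda)|\le1$ and $\lambda Q(\lambda)^2\le b/(2L+1)^2$. Moreover, $\sum_j|c_j|\le12^L$.*

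*Proof.* For $\lambda\le b$, use $|T_{2L+1}(x)|\le\min\{1,(2L+1)|x|\}$ on $[-1,1]$. For $\lambda>b$,

$$T_{2L+1}(\sqrt{\lambda/b})^2\le(4\lambda/b)^{2L+1}\le e^{2(2L+1)\lambda/b}=e^{2(m'-L)\lambda}.$$

The factor $(1-\lambda)^{2(m'-L)}$ cancels this growth, which proves both bounds on $Q$.

For the coefficients, we may assume $L\ge1$. Write the fraction in (2) as $\sum_l\tau_l(\lambda/b)^l$. Chebyshev coefficients alternate in sign, so

$$\sum_l|\tau_l|=\frac{|T_{2L+1}(\mathrm i)|}{2L+1}\le\frac{(1+\sqrt2)^{2L+1}}3\le6^L .$$

Multiplying $\lambda^l$ by $(\lambda+1-\lambda)^{L-l}$ gives

$$c_j=\sum_{l\le j}\tau_lb^{-l}\binom{L-l}{j-l}\Big/\binom{m'}j .$$

Since $\binom{m'}j\ge(m'/L)^j\ge b^{-l}$ for $l\le j\le L$, we obtain $\sum_j|c_j|\le2^L6^L$. ∎

*Proof of Theorem 2.* Run stochastic gradient descent on $S_1$ from zero with step size $1-z$. Its final error is a polynomial $r(z)=\sum_jf_jz^j$. Comparing coefficients in the recursion shows that $f_0=\theta^\star-\vartheta_0$ and $f_j=-\vartheta_j$ for $1\le j\le L$.

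When $|z|=1$, the step size $\eta=1-z$ satisfies $2\operatorname{Re}\eta=|\eta|^2$. Thus (3) gives $\mathbb E|r(z)|^2\le1+4m'\sigma^2$. Parseval's identity then gives $\mathbb E|f_j|^2\le4s$ for every $j$. Also, $\mathbb Er(z)=(I-\Sigma+z\Sigma)^{m'}\theta^\star$, so

$$\mathbb Ef_j=\binom{m'}j\Sigma^j(I-\Sigma)^{m'-j}\theta^\star .$$

Since $c_0=1$, the last step of Algorithm 1 starts with error $r_0=\sum_{j\le L}c_jf_j$. Consequently $\mathbb Er_0=Q(\Sigma)\theta^\star$, and Minkowski's inequality gives $\mathbb E|r_0|^2\le4\cdot144^Ls$. Apply (4) conditionally on $S_1$. The matrix acting on the mean in (4) is a contraction for both $|\cdot|$ and $|\cdot|_\Sigma$, so Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 3

We attain each entry of $\Phi$, up to an additive term of order $\sigma/\sqrt{\bar N}$.

**The third entry.** Each source releases $q$ feature vectors with their labels. The planner runs ASGD from zero on its $J$ samples, with $\eta=\min\{1,1/(\sigma\sqrt J)\}$. By (4), the risk is $\lesssim1/J+\sigma/\sqrt J$.

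Since $\rho\le N$, we have $M\lesssim\bar N$ and hence $\Phi\gtrsim1/\bar N$. This procedure therefore proves the theorem when $J\gtrsim\bar N$. From now on, assume $m\ge3$ and $n_0\le Nm$. Then $\bar N\asymp Nm$ and $J\le2Nm$.

Set $L=\lfloor(\log\rho)_+/10\rfloor$. Then $L+1\asymp\Lambda$ and $144^L\le\max\{1,\sqrt\rho\}$. Also $L\le m'/2$, because $\rho\le m$. With $\mathcal V=144^Ls/m$, the definition of $\rho$ gives

$$\frac{\mathcal V}N\lesssim\frac1{\Lambda(m+J)}+\frac{\sigma^2}N\mathbf 1_{\rho<1}. \tag{5}$$

**The first entry.** If $\rho\ge1$, average the $N$ outputs of Algorithm 1. Theorem 2 and (5) give risk $\lesssim1/M+\mathcal V/N\lesssim1/M$.

If $\rho<1$, then $M\asymp m$. Average the estimators $\mathrm{ASGD}(0,\eta,\mathcal D_i)$ with $\eta=\min\{1,\sqrt{N/m}/\sigma\}$. Their squared bias is at most $1/(\eta m)$, since $\lambda\sum_{t\ge0}(1-\eta\lambda)^{2t}\le1/\eta$. By (4), the risk is at most

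$$\frac2{\eta m}+\frac{\eta\sigma^2}N\lesssim\frac1m+\frac\sigma{\sqrt{Nm}} .$$

**The second entry.** The bound just proved suffices if $J\le4M$ or $m\sigma^2\ge N$. Assume neither holds. In particular, $N\ge3$. Use Algorithm 2 with

$$\tau^2=\frac1M+\frac{J\sigma^2}{Nm},\qquad\eta=\frac1{2\tau\sqrt J}\le\frac12 .$$

Let $\bar r_1$ and $\bar r$ be the average errors of Algorithm 1 in the first and second groups. Put $e=\bar g-\Sigma\bar r$. Conditionally on the pre-trained models, $e$ is an average of independent centred vectors. Since $\mathcal V\ge\sigma^2$, this gives $\mathbb E|e|^2\lesssim\mathcal V/(Nm)$. Theorem 2 and (5) now imply

$$\mathbb E|\bar r|^2\lesssim1,\qquad\mathbb E|\bar r|_\Sigma^2+J\,\mathbb E|e|^2\lesssim\tau^2,\qquad\mathbb E|\bar r_1-\bar r|_\Sigma^2\lesssim\frac1J+\frac{\sigma^2}N. \tag{6}$$

Condition on the first two groups. Write $\delta_t-\bar r=d_t+d'_t$, where $d_0=-\bar r$, $d'_0=0$ and

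$$d_{t+1}=(I-\eta u_tu_t^\top)d_t+\eta(\Sigma-u_tu_t^\top)\bar r,\qquad d'_{t+1}=(I-\eta u_tu_t^\top)d'_t+\eta e .$$

Using $\eta\le1/2$ and $|d'_t|\le\eta t|e|$, we get

$$\mathbb E|d_{t+1}|^2\le\mathbb E|d_t|^2-\eta\,\mathbb E|d_t|_\Sigma^2+2\eta^2|\bar r|_\Sigma^2,$$

$$\mathbb E|d'_{t+1}|^2\le\mathbb E|d'_t|^2-\eta\,\mathbb E|d'_t|_\Sigma^2+(2t+1)\eta^2|e|^2 .$$

The error of the output is $\bar r_1-\bar r-\frac1{J'}\sum_{t<J'}(d_t+d'_t)$. Summing the last two inequalities and using (6), its risk is

$$\lesssim\frac1J+\frac{\sigma^2}N+\frac1{\eta J}+\eta\tau^2\lesssim\frac1{\sqrt{JM}}+\frac\sigma{\sqrt{Nm}} .$$

The last step uses $J\ge M$ and $m\sigma^2\le N$. ∎

### A.3 Tools for the Lower Bounds

We use four standard results. The first is in Davidson and Szarek (2001), and the next two are in Bakry, Gentil and Ledoux (2014).

- **(T1)** For $k\le D$, a standard Gaussian $k\times D$ matrix has all singular values within $\sqrt k+t$ of $\sqrt D$, with probability at least $1-2e^{-t^2/2}$.
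- **(T2) Brascamp–Lieb.** A density $e^{-V}$ on an interval, with $V''\ge a>0$, has variance at most $1/a$.
- **(T3) Bakry–Émery and Herbst.** Let a law on $\mathbb S^{D-1}$ have density proportional to $e^\Gamma$. If the spherical Hessian of $\Gamma$ is at most $D-2-a$ with $a>0$, then $\mathbb Ee^{f-\mathbb Ef}\le e^{\operatorname{Lip}(f)^2/(2a)}$.
- **(T4) Fano.** If every ball of radius $\delta$ has prior mass at most $e^{-a}$, then $\mathbb P(|\hat\xi-\xi|\le\delta)\le(I(\xi;\hat\xi)+\log2)/a$.

Take $t=\sqrt D/6$ in (T1), and replace each block of rows $Z_i$ by $(Z_iZ_i^\top)^{-1/2}Z_i$. This gives the following consequence.

- **(T1′)** A stack of independent Haar orthonormal frames in $\mathbb R^D$, with at most $D/36$ vectors in total, has all singular values in $[1/2,2]$ with probability at least $1-2e^{-D/72}$.

For $g$ uniform on $\mathbb S^{D-1}$, put

$$\Psi_D(r)=\mathbb Ee^{rg_1}=\sum_{j\ge0}\frac{(r^2/2)^j}{j!\,D(D+2)\cdots(D+2j-2)},\qquad\psi_D=\frac{\Psi_D'}{\Psi_D}.$$

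The series shows that $\Psi_D'(r)=(r/D)\Psi_{D+2}(r)$ and $1\le\Psi_{D+2}\le\Psi_D\le e^{r^2/(2D)}$. Hence

$$\frac rD\,e^{-r^2/(2D)}\le\psi_D(r)\le\frac rD\qquad(r\ge0). \tag{7}$$

For a unit vector $\xi$, the density $e^{r\xi^\top g}/\Psi_D(r)$ on the sphere has mean $\psi_D(r)\xi$. Its squared $L^2$ norm is at most $e^{2r^2/D}$.

Next we construct signed measures whose Poisson mixtures nearly vanish. Let $\pi_c(t)=e^{-t}t^c/c!$ and $F(j)=\big(\frac{\sin(j/4)}{j/4}\big)^4$, with $F(0)=1$. For $\ell\ge1$ and $\iota\in\{0,1\}$, define

$$\mu_\iota=\sum_{j\ge1}2(-1)^{j+1}F(j)\,j^{-2\iota}e^{-3j^2/\ell}\,\delta_{j^2/\ell}.$$

**Lemma 2.** *We have $|\mu_0(\mathbb R_+)-1|\lesssim e^{-\ell/8}$. For all integers $c\ge1$,*

$$\ell\int\pi_c\,d|\mu_\iota|\lesssim2^{-c},\qquad\Big|\ell\int\pi_c\,d\mu_\iota-\iota\mathbf 1_{c=1}\Big|\lesssim2^{-c}e^{-\ell/8}.$$

*Proof.* The bound involving $|\mu_\iota|$ follows from $2^c\pi_c(t)\le2te^t$ and $\sum_jj^2F(j)<\infty$. For the others, note that

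$$\sum_{c\ge0}z^c\int\pi_c\,d\mu_0=1-\Theta(z),\qquad\Theta(z)=\sum_{j\in\mathbb Z}(-1)^jF(j)e^{-(4-z)j^2/\ell}.$$

We have $F(j)=\mathbb Ee^{\mathrm ijX}$, where $X$ is a sum of four independent uniform variables on $[-1/4,1/4]$. Poisson summation gives

$$\Theta(z)=\sqrt{\frac{\pi\ell}{4-z}}\ \mathbb E\sum_{l\in\mathbb Z}\exp\Big(-\frac{\ell\,(\pi+X-2\pi l)^2}{4(4-z)}\Big).$$

For $|z|\le2$, we have $\operatorname{Re}\frac1{4-z}\ge\frac16$. Also $|\pi+X-2\pi l|\ge2|2l-1|$. Hence $|\Theta(z)|\lesssim\sqrt\ell\,e^{-\ell/6}$ on this disc. Taking $z=1$ proves the first claim. Cauchy's estimate gives

$$\Big|\int\pi_c\,d\mu_0-\mathbf 1_{c=0}\Big|\lesssim2^{-c}\sqrt\ell\,e^{-\ell/6}\qquad(c\ge0).$$

This settles $\iota=0$. For $\iota=1$, use $\ell\int\pi_c\,d\mu_1=c^{-1}\int\pi_{c-1}\,d\mu_0$. ∎

### A.4 The Hard Distributions

Fix $\iota\in\{0,1\}$ and parameters

$$\ell\ge4\Lambda,\qquad D\ge36m,\qquad0<h\le m^{-1/2},\qquad\kappa\ge0 .$$

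Put $\beta=\kappa^2/D$ and $n=Rm$, where $R\ge4$ is an absolute constant chosen below. Let $a(v)=\frac32e^{v^2/4}$, which lies in $[3/2,2]$ for $|v|\le1$. We draw a random distribution as follows.

The *stable types* are the points $(t_k,v_k)$ of a Poisson process on $(0,\infty)\times[-1,1]$ with intensity

$$n\Big[\ell\,(|\mu_\iota|+v\mu_\iota)(dt)+te^{-(a(v)-1)t}\,dt\Big]dv .$$

Each receives an independent uniform sign $\omega_k$. If $\iota=1$, we add *volatile types*. These have $t_k=t_\circ=n^{-2}$, and their values $v_k$ form an independent Poisson process on $[-1,1]$ with intensity $nt_\circ^{-1}e^{t_\circ}(|v|-v)\,dv$. Finally, $\xi$ is uniform on $\mathbb S^{D-1}$.

Given these choices, put $T=\sum_kt_k$. A sample is generated in four steps.

1. Draw a type $k$ with probability $p_k=t_k/T$.
2. Set $\omega=\omega_k$ if $k$ is stable, and draw a fresh uniform sign $\omega$ otherwise. The hidden score is $\zeta=\omega v_k$.
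3. Draw $g\in\mathbb S^{D-1}$ with density $e^{\kappa\zeta\,\xi^\top g}/\Psi_D(\kappa\zeta)$.
4. Output $u=(\mathbf e_k,g)/\sqrt2$ and $y=h\omega+\sigma Z/2$, where $\mathbf e_k$ is a standard basis vector and $Z$ is an independent standard normal variable.

If there are no types, use a single type with $v=0$.

We need some typical properties of the types. By Campbell's formula, the number of stable types has mean $\lesssim n\ell$, and $T$ has mean $\lesssim n$. For $\iota=0$, the sum $\sum_k1/t_k$ has mean $\lesssim n\ell^2$. The sum $\sum_kv_k$ then has mean $\frac23n\ell\mu_0(\mathbb R_+)$ and variance $\lesssim n\ell$. For $\iota=1$, the sum of $t_\circ|v_k|$ over volatile types has mean at least $2n/3$ and variance $\lesssim1/n$.

Choose $R$ and an absolute constant $\ell_0\ge1$ large enough. Lemma 2 and the inequalities of Markov and Chebyshev give an event $\mathcal G$, of probability at least $0.9$ and depending only on the types, on which

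$$\#\{\text{stable types}\}\lesssim m\ell,\qquad\#\{\text{volatile types}\}\lesssim m^3,\qquad T\lesssim m, \tag{8}$$

$$\sum_kt_k^{-1}\lesssim m\ell^2\quad\text{and}\quad\sum_kv_k\gtrsim m\ell\qquad\text{if }\iota=0\text{ and }\ell\ge\ell_0, \tag{9}$$

$$\sum_{k\text{ volatile}}p_k|v_k|\gtrsim1\qquad\text{if }\iota=1. \tag{10}$$

On $\mathcal G$, we pad the features with zeros to a deterministic dimension $p$. Our priors will be conditioned on $\mathcal G$.

For one source, let $\zeta\in[-1,1]^m$ be the vector of scores, let $G$ have rows $g_j^\top$, and put $W=GG^\top$. The Gram matrix is determined by $W$ and the partition of the samples by type. The next lemma says that this information and the labels reveal little about $\zeta$.

**Lemma 3 (The Scores Are Hidden).** *There is an absolute constant $\beta_0>0$ with the following property. Suppose $\beta\le\beta_0$. Let $B\in\mathbb R^{m\times q}$ be a function of the partition, the labels and $G$, with $\|B\|^2\le\|W\|$. Then, under the unconditioned prior,*

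$$\mathbb E\|W\|\lesssim1,\qquad\mathbb E|B^\top\zeta|^2\lesssim\frac{m+J}N .$$

*Proof.* **Step 1: Reductions.** Given $(\zeta,\xi)$, the density of $G$ relative to independent uniform rows has $L^2$ norm at most $e^{\beta m}$. For $\beta\le1/8$, Cauchy–Schwarz and (T1′) give

$$\mathbb P(\|W\|>4)\le\sqrt2\,e^{\beta m-D/144}\le\sqrt2\,e^{-m/8}.$$

Since $\|W\|\le m$ and $|B^\top\zeta|^2\le m\|W\|$, the first claim follows, and we may restrict to $\|W\|\le4$. We may then also discard events of probability $O(1/m)$. These contribute $O(1)$, and $(m+J)/N\ge1$.

Realize the sample as the first $m$ arrivals of independent Poisson processes with rates $t_k$. The arrivals of one type during $[0,1]$ form a *class*. The expected number of volatile classes of size at least two is $\lesssim nt_\circ\le1/m$, so we may delete all such classes.

By the marking theorem, the values $v$ of the remaining classes of size $c\ge1$ form independent Poisson processes. By Lemma 2, their intensities are $n(\varpi_c(v)+v\,d_c)\,dv$, where $\varpi_c$ is even and

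$$\varpi_c(v)\asymp(c+1)\,a(v)^{-(c+2)}\gtrsim2^{-c},\qquad|d_c|\lesssim2^{-c}e^{-\ell/8}. \tag{11}$$

For $\iota=1$, the volatile singletons cancel the term $\mathbf 1_{c=1}$ in Lemma 2.

The number of singletons is Poisson with mean at least $n/2\ge2m$. Thus we may also restrict to the event that there are at least $m$ arrivals in $[0,1]$.

**Step 2: The scores are nearly symmetric.** Let $\mathcal F$ record the ordered arrivals in $[0,1]$ through their partition and labels only. Given $\mathcal F$, the scores $z_k$ of the different classes are independent. For a class of size $c_k$, the density of $z_k$ is proportional to

$$\varpi_{c_k}(z)+\bar\omega_k\,z\,d_{c_k},$$

where $\bar\omega_k$ is the posterior mean of its sign. Call this product law $\mathsf P$. Let $\mathsf Q$ be the product law with densities proportional to $\varpi_{c_k}$.

For a class of size $c$ and $\sigma>0$, the variable $\bar\omega_k^2$ has the law of $\tanh^2X$, where $X\sim\mathcal N(\alpha,\alpha)$ and $\alpha=4ch^2/\sigma^2$. Its mean is at most $\min\{1,\alpha+\alpha^2\}\lesssim c/s$. The final bound is trivial when $\sigma=0$.

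Bound each coordinate's Kullback–Leibler divergence by its $\chi^2$ divergence. Since the expected number of classes of size $c$ is $n\int\varpi_c$, (11) gives

$$\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf Q)\lesssim n\sum_{c\ge1}\frac cs\,d_c^2\int_{-1}^1\frac{dz}{\varpi_c(z)}\lesssim\frac{me^{-\ell/4}}s\le\frac m{s\rho}=\frac{m+J}N. \tag{12}$$

Generate $(\xi,G)$ from the scores in the same way under both laws. The chain rule gives

$$\mathbb E_{\mathsf P}\,\mathrm{KL}\big(\mathsf P(\cdot\mid G)\,\|\,\mathsf Q(\cdot\mid G)\big)\le\mathrm{KL}(\mathsf P\|\mathsf Q). \tag{13}$$

**Step 3: Under $\mathsf Q(\cdot\mid G)$, the vector $\zeta$ is sub-Gaussian.** Fix $\mathcal F$ and $G$ with $\|W\|\le4$. Let class $k$ have $c'_k\le c_k$ members among the first $m$ arrivals, and let $G_k$ be the sum of their vectors $g_j$. Cauchy–Schwarz gives

$$\sum_kG_kG_k^\top/c_k\preceq G^\top G\preceq4I. \tag{14}$$

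Let $\gamma_k$ be the cumulant generating function of the density proportional to $\varpi_{c_k}(z)\Psi_D(\kappa z)^{-c'_k}$. It is even and convex.

By (11) and the convexity of $\log\Psi_D$, every exponential tilt of this density is within a constant factor of a density $e^{-V}$ with $V''\ge c_k/2$. Such a comparison increases the variance by at most a constant factor. Hence (T2) gives $\gamma_k''\le C/c_k$ everywhere, for an absolute constant $C$.

Given $G$ and $\xi$, the $z_k$ are independent and follow these densities tilted by $\kappa G_k^\top\xi$. Given $G$ alone, $\xi$ has density proportional to $e^\Gamma$, where

$$\Gamma(\xi)=\sum_k\gamma_k(\kappa G_k^\top\xi).$$

By (14), the Euclidean Hessian of $\Gamma$ is at most $4C\beta D$. The spherical Hessian is its restriction to the tangent space minus $(\xi^\top\nabla\Gamma)I$. Here $\xi^\top\nabla\Gamma\ge0$, because $\Gamma$ is even and convex. For small $\beta_0$, (T3) therefore applies with constant $D/2$.

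Fix $x\in\mathbb R^m$, and let $x_{(k)}$ be the sum of its coordinates in class $k$. Then $\sum_kx_{(k)}^2/c_k\le|x|^2$. Taylor's theorem gives

$$\mathbb E_{\mathsf Q}\big[e^{x^\top\zeta}\mid G,\xi\big]\le e^{f(\xi)+C|x|^2/2},\qquad f(\xi)=\sum_kx_{(k)}\gamma_k'(\kappa G_k^\top\xi).$$

The function $f$ is odd, so it has mean zero. By (14), it is $2C\kappa|x|$-Lipschitz. Thus (T3) yields $\mathbb E_{\mathsf Q}[e^{x^\top\zeta}\mid G]\le e^{C'|x|^2}$.

**Step 4: Change of measure.** Put $x=\lambda BZ$ and integrate over $Z\sim\mathcal N(0,I_q)$. Since $\|B\|\le2$, the choice $\lambda^2=1/(16C')$ gives

$$\mathbb E_{\mathsf Q}\big[e^{\lambda^2|B^\top\zeta|^2/2}\mid G\big]\le2^{q/2}.$$

Apply the entropy inequality $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X$ conditionally on $(\mathcal F,G)$. With (12) and (13), this gives $\mathbb E|B^\top\zeta|^2\lesssim q+(m+J)/N$. Finally, $q\le J/N$. ∎

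### A.5 Proof of Theorem 4

We condition on the procedure's randomness throughout. We may assume that each $A_i$ has $q$ orthonormal columns. Indeed, replacing $A_i$ by such a matrix with a larger or equal range can only enlarge the planner's information and span.

**Part 1.** Assume $\sigma>0$ and put $K=\lceil2\sqrt{\bar N}/\sigma\rceil$. Let $u$ be uniform on $K$ basis vectors, let $\theta^\star\in\{\pm K^{-1/2}\}^K$, and let the noise be $\mathcal N(0,\sigma^2)$. Flipping one sign changes the law of all the data by Kullback–Leibler divergence $2\bar N/(K^2\sigma^2)\le1/2$.

By Pinsker's inequality, under the uniform prior each sign is misjudged with probability at least $1/4$. Since $\mathcal E(\hat\theta)=|\hat\theta-\theta^\star|^2/K$, the risk is at least $1/(4K)$.

**Part 2.** Take

$$\iota=0,\qquad\kappa=0,\qquad\ell=\ell_0+4\Lambda+J/m,\qquad D=\lceil C_0m\ell\rceil,\qquad h^2=\frac{\epsilon_0}{m\ell},$$

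with $C_0$ a large and $\epsilon_0$ a small absolute constant. Then $m\ell\asymp J+M$ and $m\ell\ge m+J$. We have

$$\theta^\star=\big(\sqrt2\,h(\omega_k)_k,\ 0\big),\qquad\Sigma=\operatorname{diag}\big((p_k/2)_k,\ I_D/(2D)\big).$$

By (8), the distribution belongs to $\mathcal P_p(\sigma)$ on $\mathcal G$.

*The span contains no good predictor.* Let $\mathcal S$ be the span of the planner's $J$ vectors. Treat each focal sample as a block with one row and $A_i=1$. Every $\theta\in\mathcal S$ has the form $\sum_iU_i^\top A_iw_i$, with $w=(w_i)_i\in\mathbb R^J$. Write

$$G_i^\top A_i=V_i\,(A_i^\top W_iA_i)^{1/2}.$$

Since $\kappa=0$, rotating the rows of $G_i$ by a common orthogonal matrix preserves their law and leaves $A_i$ unchanged. Hence the $V_i$ are independent Haar frames.

By (T1′), with probability at least $1-2(N+1)e^{-D/72}\ge0.9$, all $W_i\succeq I/4$ and the combined frames have least singular value at least $1/2$. On this event, the part of $\theta$ in the $g$-coordinates has squared norm at least $|w|^2/32$. Therefore

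$$|w|^2\le64D\,\mathcal E(\theta). \tag{15}$$

Let $\nu=((\omega_kv_k)_k,0)$, so that $U_i\nu=\zeta_i/\sqrt2$. By Lemma 3 and Markov's inequality, $\sum_i|A_i^\top\zeta_i|^2\lesssim m+J$ with probability at least $0.9$. This sum includes the focal blocks, each of which contributes at most one. Together with (15), this gives

$$|\nu^\top\theta|\lesssim m\ell\sqrt{\mathcal E(\theta)}.$$

On $\mathcal G$, (8) and (9) also give

$$\nu^\top\theta^\star=\sqrt2\,h\sum_kv_k\gtrsim\sqrt{m\ell},\qquad|\nu^\top(\theta-\theta^\star)|\le\Big(\sum_k\frac2{p_k}\Big)^{1/2}\sqrt{\mathcal E(\theta)}\lesssim m\ell\sqrt{\mathcal E(\theta)}.$$

Thus, with probability at least $0.7$, the event $\mathcal G$ holds and $\min_{\theta\in\mathcal S}\mathcal E(\theta)\gtrsim1/(m\ell)$. This proves the assertion about the span.

*Leaving the span does not help.* Rotate all features by an independent Haar orthogonal matrix $O$ on $\mathbb R^p$. The planner's risk is then $\mathcal E(O^\top\hat\theta)$, with $\mathcal E$ computed in the original coordinates.

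Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Replacing $O$ by $O(2\Pi-I)$ preserves its joint law with the unrotated data and does not change the planner's input. Hence $O^\top\hat\theta$ and $(2\Pi-I)O^\top\hat\theta$ have the same expected excess risk. By convexity, this is at least the expected excess risk of their midpoint $\Pi O^\top\hat\theta\in\mathcal S$.

**Part 3.** Put $h_0=\min\{\sigma,M^{-1/2}\}$. The hypotheses give $M\le\sqrt J/h_0\le J$. Take

$$\iota=1,\qquad\ell=4\Lambda,\qquad D=\lceil36\sqrt J/h_0\rceil,\qquad h=\epsilon_1h_0,\qquad\kappa=\epsilon_2D/\sqrt J,$$

with small absolute constants $\epsilon_1,\epsilon_2$. Then $D\ge36m$, $\beta=\epsilon_2^2D/J\le37\epsilon_2^2$ and $h\kappa\le37\epsilon_1\epsilon_2$.

*The best predictor determines $\xi$.* Work on $\mathcal G$. Write $\theta=\sqrt2(\alpha,b)$, so that $u^\top\theta=\alpha_k+b^\top g$. Up to an additive constant, the risk equals

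$$\mathbb E\big(\alpha_k+b^\top\mathbb E[g\mid k]-\mathbb E[y\mid k]\big)^2+b^\top\mathsf Cb-2b^\top\chi, \tag{16}$$

where $\mathsf C=\mathbb E\operatorname{Cov}(g\mid k)$ and $\chi=\mathbb E\operatorname{Cov}(g,y\mid k)$.

For a unit vector $x$, the uniform law satisfies $\mathbb E(x^\top g)^2=1/D$ and $\mathbb E(x^\top g)^4\le3/D^2$. By Cauchy–Schwarz, each of our tilts changes the second moment by at most $\sqrt{3(e^{2\beta}-1)}/D$. Its mean has squared norm at most $\beta/D$. For small $\epsilon_2$, the spectrum of $\mathsf C$ therefore lies in $[1/(2D),2/D]$. By rotational symmetry about $\xi$, the vector $\xi$ is an eigenvector of $\mathsf C$.

Stable types do not contribute to $\chi$, so

$$\chi=h\,\xi\sum_{k\text{ volatile}}p_k\,\psi_D(\kappa v_k).$$

All volatile types have $v_k<0$. By (7) and (10), the minimizer of (16) has $b^\star=-\tau\xi$, where $\tau\asymp h\kappa$ does not depend on $\xi$.

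Moreover, $\alpha_k^\star=0$ for volatile types, and $|\alpha_k^\star|\le h+\tau\kappa/D\lesssim h$ for stable types. Hence $|\theta^\star|^2\lesssim Mh^2+h^2\kappa^2\lesssim\epsilon_1^2$. The minimal risk is at most $\mathbb Ey^2=h^2+\sigma^2/4$. For small $\epsilon_1$, the distribution thus belongs to $\mathcal P_p(\sigma)$, and

$$\mathcal E(\theta)\ge\frac{|b+\tau\xi|^2}{2D}. \tag{17}$$

*The planner learns little about $\xi$.* Reveal all types and stable signs. For each source, also reveal the sampled types, $\zeta$, $Y$ and $W$. The joint law of this information does not depend on $\xi$. The source's release is then determined by the frame

$$V=G^\top A(A^\top WA)^{-1/2}\in\mathbb R^{D\times q}.$$

We bound the divergence of its conditional law from Haar measure.

Write $G=G_0O$, where $G_0=[W^{1/2}\ \ 0]$ and $O$ is orthogonal. Conditionally, we may take $O$ to have Haar density $e^{H^\top O\xi}/\Psi_D(|H|)$, where $H=\kappa G_0^\top\zeta$. Then $V=O^\top V_0$ for the fixed frame $V_0=G_0^\top A(A^\top WA)^{-1/2}$. Put

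$$H_1=V_0^\top H,\qquad H_\perp=H-V_0H_1,\qquad t=V^\top\xi .$$

Under Haar measure and given $V$, the component of $O\xi$ orthogonal to $V_0$ is uniform on a sphere of radius $\sqrt{1-|t|^2}$. The density of $V$ relative to Haar measure is therefore

$$f(V)=e^{H_1^\top t}\,\frac{\Psi_{D-q}\big(|H_\perp|\sqrt{1-|t|^2}\big)}{\Psi_D(|H|)} .$$

Under Haar measure, $\mathbb Et=0$, $\mathbb E|t|^2=q/D$ and $\mathbb E\log f\le0$. With (7), these give

$$\log\Psi_D(|H|)\ge\log\Psi_{D-q}(|H_\perp|)-\frac{q|H|^2}{2D(D-q)} .$$

It follows that $\log f\le H_1^\top t+q|H|^2/D^2$. Under the tilted law, $t=V_0^\top O\xi$ has mean $H_1\psi_D(|H|)/|H|$. Using (7) again,

$$\mathrm{KL}\big(\operatorname{law}(V)\,\|\,\text{Haar}\big)\le\frac{|H_1|^2}D+\frac{q|H|^2}{D^2}\le\beta|B^\top\zeta|^2+\beta q\|W\| .$$

Here $B=WA(A^\top WA)^{-1/2}$ satisfies $\|B\|^2\le\|W\|$. By Lemma 3, the expected divergence is $\lesssim\beta(m+J)/N$.

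For a focal sample, reveal its type, score and label in the same way. By (7), its vector $g$ has divergence at most $\beta$ from the uniform law.

The datasets are independent given the distribution. Comparing with the product of the Haar and uniform laws, the mutual information between $\xi$ and everything the planner sees is

$$\lesssim\beta(n_0+m+J)\lesssim\beta J=\epsilon_2^2D .$$

Conditioning on $\mathcal G$, which depends only on the revealed types, increases this bound by a factor of at most $10/9$.

A ball of radius $1/2$ meets the sphere inside a cap $\{\xi^\top x\ge\sqrt3/2\}$ with $|x|=1$. By the bound on $\Psi_D$, this cap has mass at most $e^{-3D/8}$. Apply (T4) to $\hat\xi=-\hat b/\tau$. For small $\epsilon_2$, we get $|\hat\xi-\xi|>1/2$ with probability at least $1/2$. By (17),

$$\mathbb E\,\mathcal E(\hat\theta)\gtrsim\frac{\tau^2}D\asymp\frac{h_0^2D}J\asymp\frac{h_0}{\sqrt J}.\qquad∎$$

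### A.6 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The upper bound follows from Theorem 3 and $\mathcal E(0)\le1$. For the lower bound, if $J<M$ or $\sigma<J^{-1/2}$, then $\Phi\lesssim1/(J+M)$. Otherwise, $\Phi\le2\min\{\sigma,M^{-1/2}\}/\sqrt J$. Parts 2 and 3 of Theorem 4 thus give $\mathfrak M\gtrsim\Phi$, and part 1 supplies the remaining term. ∎

*Proof of Corollary 1.* If $n_0\ge Nm$, then $\rho\le1$ and $J\asymp\bar N$, so the claim holds. Otherwise $\bar N\asymp Nm$. Put $R_0=1/(Nm)+\sigma/\sqrt{Nm}$, and recall that $1/(m+J)=\rho s/(Nm)$.

If $m\sigma^2\ge1$, then $\Phi\lesssim(m(m+J))^{-1/2}\lesssim\sqrt\rho\,R_0$. If $m\sigma^2<1$, then

$$\Phi\lesssim\frac1{m+J}+\frac\sigma{\sqrt{m+J}}\lesssim(1+\rho)R_0 .$$

This proves the upper bound.

For the lower bound we may assume $\rho\ge1$, since $\mathfrak M\ge\mathfrak M_{\rm pool}$. We have

$$R_0\le\frac{\sqrt{2s}}{m\sqrt N}=\sqrt{\frac2{\rho\,m(m+J)}} .$$

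The first two entries of $\Phi$ are therefore $\gtrsim\sqrt\rho\,R_0/\Lambda$. The third is at least $\sqrt\rho\,R_0$, because $J\le Nm/\rho$. Since $\mathfrak M\gtrsim\Phi$ and $\mathfrak M_{\rm pool}\lesssim R_0$, the result follows. ∎
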